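# Noisy Ties in Multi-criteria Q-learning: Commitment to a Random Policy under Fading Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Subordinate criteria matter only when the main criterion has several optimal policies. We determine what the lexicographic Q-learning rule of Gábor, Kalmár and Szepesvári does in this case, and hence what ordinary Q-learning does. The decision process is finite, has bounded rewards and discount factor $\gamma$, and is irreducible under every stationary policy. Tied actions have random temporal-difference errors. The step size at the $m$-th play of a state-action pair is $c/(m+c_0)$ with $c(1-\gamma)>1/2$, and exploration is $\epsilon$-greedy with, for example, $\epsilon_t\asymp t^{-\eta}$, $0<\eta\le1$.

Under these conditions the learner commits almost surely. It follows one deterministic policy in all but a vanishing fraction of the steps, and the table entries of that policy converge to its vector value. The policy is random, and every policy that is optimal for the main criterion has positive probability. The lexicographic optimum is therefore found almost surely only when the subordinate criteria are irrelevant. The constant $1/2$ cannot be lowered. With a small constant exploration rate, the greedy policy instead returns forever to every policy that is optimal for the main criterion.

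## 1 Introduction

A delivery robot can take either of two roads. Travel times are random and have the same mean on both, but one road drains the battery faster. The robot is told to minimize time first and battery use second. It keeps an estimate of both quantities for each road, usually takes the road with the lexicographically better pair, and experiments less often as it gains experience. Where does it end up?

One might expect it to discover the tie and save its battery. One might also expect the two time estimates to cross again and again, so that both roads stay in regular use. Under the conditions of this article neither expectation is right. The robot settles on one road, and chance decides which.

The robot's rule is the vector-valued Q-learning of Gábor et al. [1998]. They proposed it for selecting, among several optimal solutions, the best one under a further criterion. They argued that its convergence could be established one component at a time. That method requires the set of maximizers of the first component to settle on the set of optimal actions, which convergence of the values does not ensure. Skalse et al. [2022] obtain convergence by changing the rule, treating estimates as equal when they differ by less than a suitably small tolerance. This leaves open what the original rule does.

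The question is already unanswered for one criterion. The values computed by Q-learning converge [Watkins and Dayan, 1992, Tsitsiklis, 1994], so a learner that is greedy in the limit [Singh et al., 2000] eventually prefers optimal actions. These theorems do not say how it divides its time among them, or whether the division converges. Zhang and Xie [2026] show that ties cause a steady-state bias of order $\sqrt\alpha$ in Q-learning with constant step size $\alpha$. That result concerns the values rather than the selected policy.

More is known for bandits. An action that has produced bad samples is avoided, so its estimate stays bad. This is the *hot stove effect* of Denrell and March [2001]. Haupt and Narayanan [2024] show that $\epsilon$-greedy learners can favour the less risky of two arms with equal means. Kalvit and Zeevi [2021] show that upper confidence bounds split the plays evenly between tied arms. In a bandit, however, each estimate depends only on its own samples. In Q-learning it also depends on the estimates at other states, and on the times at which the learner chose to consult them.

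We prove a selection theorem for this coupled process. Suppose that ties are noisy, the step sizes are harmonic with $c(1-\gamma)>1/2$, and exploration vanishes while still trying every action infinitely often. Then, in every state, all actions but one are played hardly more often than the learner explores. For irreducible processes and sufficiently fast decay of exploration, this gives almost sure commitment to a single policy, and we identify exactly which policies can occur. To our knowledge these conclusions are new even for scalar Q-learning.

The proof sums estimation errors along the trajectory, an idea taken from the analyses of optimistic Q-learning by Jin et al. [2018] and Dong et al. [2020]. We use it in $\ell^p$, with $p$ just below 2, to show that a suitable run of bad samples blocks an action despite the coupling between states.

Section 2 defines the model and the learning rule. Section 3 states the main results, and Section 4 shows how commitment fails when their assumptions are changed. Section 5 concludes. The longer proofs are in the Appendix.

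## 2 Ordinal decision problems with ties

Let $X$ be a finite set of states, $A$ a finite set of actions, and $\mathcal A(x)\subseteq A$ the actions feasible at $x$. Playing the *pair* $i=(x,a)$ produces a bounded reward $R\in\mathbf R^d$ and a next state $Y$, with a joint law that depends only on $i$. The discount factor is $\gamma\in(0,1)$. A *policy* is deterministic and stationary, and $v_\pi(x)\in\mathbf R^d$ denotes its expected discounted return.

The first component is the *main criterion*. Its optimal value and action-value functions are $v^*$ and $q^*$. A pair $(x,a)$ is *optimal* if $q^*(x,a)=v^*(x)$, and $\Pi^*$ is the set of policies that use only optimal pairs. A policy is *lexicographically optimal* if it maximizes $v_\pi(x)$ in the lexicographic ordering at every $x$. Such policies are obtained by restricting the actions criterion by criterion, and they belong to $\Pi^*$.

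The learner keeps a table $Q_t(x,a)\in\mathbf R^d$, starting from an arbitrary $Q_0$. Its *greedy action* $g_t(x)$ maximizes $Q_t(x,\cdot)$ lexicographically, with remaining ties broken by a fixed rule. Let $N_t(i)$ count the plays of $i$ before time $t$. If step $t$ is the $m$-th play of $(x_t,a_t)$, then

$$
Q_{t+1}(x_t,a_t)=(1-\alpha_m)Q_t(x_t,a_t)+\alpha_m\big\{R_t+\gamma Q_t(x_{t+1},g_t(x_{t+1}))\big\},\tag{1}
$$

and the other entries do not change. The first component $q_t$ of $Q_t$ follows ordinary Q-learning. We use the harmonic step sizes

$$
\alpha_m=\frac{c}{m+c_0},\qquad c>0,\quad c_0\ge c-1 .
$$

Step $t$ is *exploratory* with probability $\epsilon_t$, which may depend on the history. An exploratory action may be chosen by any rule that does not look into the future. At the other steps $a_t=g_t(x_t)$. We write $E_t$ for the number of exploratory steps before $t$.

A *fading schedule* chooses exploratory actions uniformly and has deterministic, nonincreasing $\epsilon_t\in(0,1)$ with

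$$
\sum_t\epsilon_t=\infty,\qquad \epsilon_t(\log t)^\kappa\to0\quad\text{for every }\kappa .
$$

An example is $\epsilon_t=(t+2)^{-\eta}$ with $0<\eta\le1$.

We use three assumptions.

**(N)** *Ties are noisy.* If $x$ has more than one optimal action, then $R_1+\gamma v^*(Y)$ has positive variance for each of them. Here $R_1$ is the first component of the reward.

**(S)** *The step sizes are large enough:* $c(1-\gamma)>1/2$.

**(I)** *Every policy induces an irreducible Markov chain.*

The noise in (N) may come from the rewards or from the transitions. Assumption (S) holds for the rescaled linear step size $1/(1+(1-\gamma)m)$ of Wainwright [2019]. A threshold of the same kind governs the convergence rate of the values [Szepesvári, 1997].

We need one published result about (1): *if every pair is played infinitely often almost surely, then $q_t\to q^*$ almost surely* [Tsitsiklis, 1994].

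## 3 Learning when several policies are optimal

The first theorem needs no irreducibility and allows history-dependent exploration.

**Theorem 3.1** *Assume (N) and (S). Suppose that, almost surely, $\epsilon_t\to0$, $E_t\to\infty$ and every pair is played infinitely often. There is a constant $\kappa$, depending only on the decision process, the step sizes and $Q_0$, with the following property. Almost surely, for all large $t$ and in every state, each action other than the most played one has been played at most*

$$
E_t(\log E_t)^\kappa
$$

*times.*

A suboptimal action is played at most $E_t+O(1)$ times. Thus the optimal actions that lose the competition obey nearly the same bound as the suboptimal ones, although their estimates converge to the same limit as the winner's.

**Theorem 3.2** *Assume (N), (S) and (I), and use a fading schedule. There is a random policy $\pi_\infty\in\Pi^*$ such that:*

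(a) *almost surely, the number of steps $s<t$ with $a_s\ne\pi_\infty(x_s)$ is $O(E_t(\log E_t)^\kappa)$, which is $o(t)$;*

(b) *almost surely, $Q_t(x,\pi_\infty(x))\to v_{\pi_\infty}(x)$ for every $x$, in all $d$ components;*

(c) *$P(\pi_\infty=\pi)>0$ for every $\pi\in\Pi^*$.*

With $\epsilon_t=1/(t+2)$, for instance, the learner departs from $\pi_\infty$ only $O(\log t\,(\log\log t)^\kappa)$ times in $t$ steps.

Here is the mechanism. Suppose that the less played of two tied actions has been tried $n$ times. With probability bounded away from zero, its next samples would hold its estimate a large multiple of $n^{-1/2}$ too low from its $2n$-th play to its $4n$-th. We show that it can then get through this stretch only by exploration. Such stretches recur at closely spaced scales, so the action cannot outrun the exploration count by much.

**Corollary 3.3** *Under the assumptions of Theorem 3.2, $\pi_\infty$ is lexicographically optimal almost surely if and only if all policies in $\Pi^*$ have the same vector value. Otherwise, with positive probability, $Q_t$ does not converge to the lexicographically optimal action-value function.*

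*Proof.* The first statement follows from (c). For the second, let $\bar v$ and $\bar Q$ be the lexicographically optimal value and action-value functions, and take $\pi\in\Pi^*$ with $v_\pi\ne\bar v$. Then

$$
\bar Q(x,\pi(x))-v_\pi(x)=\gamma\,E\big[\bar v(Y)-v_\pi(Y)\mid x,\pi(x)\big].
$$

Each vector being averaged is lexicographically nonnegative. By (I), for some $x$ a nonzero one has positive weight. Now apply (b) and (c). ∎

The learner may do no better than guessing. Suppose that in each state all actions have the same joint law of $(R_1,Y)$, that the resulting chain is irreducible, and that $R_1$ has no atoms. Draw the initial first components independently and uniformly from $[0,1]$. Almost surely the first components never tie, so the others are never consulted. By symmetry $\pi_\infty$ is uniform over all policies. If the second criterion rewards one action in each state, the lexicographic optimum is found with probability $\prod_x|\mathcal A(x)|^{-1}$.

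## 4 When the learner does not commit

A small constant exploration rate changes the outcome completely.

**Theorem 4.1** *Assume (N), (S) and (I). There is $\zeta>0$, depending only on $c$ and $\gamma$, such that the following holds if $\epsilon_t\equiv\epsilon\in(0,\zeta]$ and exploratory actions are uniform. Almost surely, for every $\pi\in\Pi^*$ and every $M>1$, there are arbitrarily large $t$ with $g_s=\pi$ for all $s\in[t,Mt]$.*

The next example shows that the constant in (S) cannot be lowered and that (N) cannot be dropped.

**Proposition 4.2** *Take one state, two actions, $d=1$, $\epsilon_t=1/(t+2)$ and both initial estimates equal to $z$. Say that the learner commits if the frequency of one action tends to 1.*

(a) *If $c(1-\gamma)<1/2$ and all rewards are uniform on $\{-1,1\}$, the probability of commitment tends to 0 as $z\to\infty$.*

(b) *If $c(1-\gamma)<1$, all rewards are zero and $z=1$, that probability is 0.*

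*Proof.* Put $s=c(1-\gamma)$ and $\Gamma_m=\prod_{j\le m}(1-(1-\gamma)\alpha_j)\asymp m^{-s}$. After $m$ plays of an action, its estimate divided by $\Gamma_m$ equals

$$
z+\sum_{j\le m}\frac{\alpha_j}{\Gamma_j}R^{(j)}+\gamma\sum_{j\le m}\frac{\alpha_j}{\Gamma_j}\Delta_j .\tag{2}
$$

Here $R^{(j)}$ is its $j$-th reward, and $\Delta_j\ge0$ is the amount by which it trailed the greedy estimate just before its $j$-th play. The $\Delta_j$ are bounded and vanish at non-exploratory steps.

The first sum is an $L^2$-bounded martingale in (a) and is zero in (b). Hence (2) is at least 1 for both actions and all $m$, with probability tending to 1 in (a) and surely in (b).

On this event, suppose that the frequency of action $a$ tends to 1, and let $b$ be the other action. The second sum for $a$ is at most a finite multiple of $\sum_{t\text{ exploratory}}(t+1)^{s-1}$, and this series has finite expectation. So $q_t(a)=O(t^{-s})$, while $t^sq_t(b)\ge t^s\Gamma_{N_t(b)}\to\infty$. Then $b$ is eventually always greedy. Since $E_t=o(t)$, this is a contradiction. ∎

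## 5 Conclusions

In an irreducible process with noisy ties, Q-learning with sufficiently large harmonic step sizes and a fading schedule selects a single optimal policy. The lexicographic version evaluates that policy correctly in every criterion, but it may select any policy that is optimal for the main one. With a small constant exploration rate it never settles. In neither regime do exact lexicographic comparisons deliver the intended optimum with probability one, unless the subordinate criteria are irrelevant.

We have not treated the boundary case $c(1-\gamma)=1/2$, step sizes $m^{-\omega}$ with $\omega<1$, or Boltzmann exploration. We have determined the support of the law of $\pi_\infty$, but not its weights in general.

## Appendix

### A.1 Notation and an averaging inequality

Assume (N) and (S). Fix $p\in(1,2)$ with $c(1-\gamma)>1/p$, and put $h=(1-1/(cp))^{-1}$. Then $\gamma h<1$. Fix $\lambda>1$ with $\lambda\gamma h<1$, define $\zeta>0$ by $(1-2\zeta)^{-1}=\lambda^p$, and fix $\beta\in(1/2,1/p)$. Note that $\beta<c$.

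Constants depend only on these choices, the decision process, the step sizes and $Q_0$. They do not depend on the exploration rule. The value of $C$ may change from line to line. The tables $Q_t$ are bounded by a constant, because the rewards are bounded and $\alpha_m\le1$.

For each pair $i$, draw in advance an independent *stack* of i.i.d. outcomes $(R_{i,j},Y_{i,j})_{j\ge1}$. The $j$-th play of $i$, made at time $t_{i,j}$, uses the $j$-th outcome. Given the history $\mathcal F_T$ at a finite stopping time $T$, the unused parts of the stacks are again independent i.i.d. sequences with the original laws.

Define

$$
\begin{aligned}
Z_t(i)&=q_t(i)-q^*(i), &\xi_{i,j}&=(R_{i,j})_1+\gamma v^*(Y_{i,j})-q^*(i),\\
U_t&=\max_a q_t(x_t,a)-v^*(x_t),\quad & I_t&=\max_a q_t(x_{t+1},a)-v^*(x_{t+1}).
\end{aligned}
$$

The $\xi_{i,j}$ are bounded and have mean zero. Put $P_m=\prod_{1<l\le m}(1-\alpha_l)$ and $\alpha_m^j=\alpha_jP_m/P_j$. Then $m^cP_m$ has a positive finite limit, and $\sum_{j=1}^m\alpha_m^j\le1$.

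Let $W_i(0)=Z_0(i)$ and $W_i(m)=(1-\alpha_m)W_i(m-1)+\alpha_m\xi_{i,m}$. The process $W_i$ depends only on the stack of $i$. By (1),

$$
Z_t(i)=W_i(m)+\gamma\sum_{j=1}^m\alpha_m^jI_{t_{i,j}},\qquad m=N_t(i).\tag{3}
$$

For $m\ge r\ge0$ we also have

$$
W_i(m)=W_i(r)\prod_{r<l\le m}(1-\alpha_l)+W_i^r(m),\qquad W_i^r(m):=\sum_{r<j\le m}\alpha_m^j\xi_{i,j}.\tag{4}
$$

The first lemma is a form of Hardy's inequality, and its proof follows the classical one [Hardy et al., 1952].

**Lemma A.1** *Let $u_1,\dots,u_M\ge0$ and $y_m=\sum_{j=1}^m\alpha_m^ju_j$ for $m\le M$. Then $\|y\|_p\le h\|u\|_p$ and $y_M\le CM^{-1/p}\|u\|_p$.*

*Proof.* Put $y_0=0$ and $\nu_m=1/\alpha_m-1\ge0$. Then $u_m=y_m+\nu_m(y_m-y_{m-1})$ and $\nu_{m+1}-\nu_m=1/c$. By convexity, $y_m^{p-1}(y_m-y_{m-1})\ge(y_m^p-y_{m-1}^p)/p$. Hölder's inequality and summation by parts give

$$
\|u\|_p\|y\|_p^{p-1}\ge\sum_mu_my_m^{p-1}\ge h^{-1}\|y\|_p^p+\frac{\nu_{M+1}}p\,y_M^p .
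$$

Both claims follow, since $\nu_{M+1}\ge M/c$. ∎

### A.2 The noise

For $n=4^k$ and $m\ge0$ put

$$
\phi_n(m)=n^{-1/2}\max\big\{1,(n/(m+1))^\beta\big\}.
$$

**Lemma A.2** *There are constants $K_0,K_1$ with the following properties.*

(a) *Call $k$ calm if $|W_i(m)|\le K_0\phi_{4^k}(m)$ for all $i$ and $m$. Among any $w$ consecutive nonnegative integers, at least half are calm with probability at least $1-e^{-w}$.*

(b) *For all $i$, $r$ and $n=4^k$, with probability at least $1/2$ we have $|W_i^r(m)|\le K_1\phi_n(m)$ for all $m\ge r$.*

(c) *Suppose that $\xi_{i,1}$ has positive variance, and fix $L>0$ and $\Lambda\ge2$. For all large $r$, with probability bounded away from zero,*

$$
W_i^r(m)\le r^{-1/2}\ \text{ on }[r,\Lambda r]\qquad\text{and}\qquad W_i^r(m)\le-Lr^{-1/2}\ \text{ on }[2r,\Lambda r].
$$

*Proof.* For $l\ge0$ let

$$
V_{i,l}=2^{-l(c-1/2)}\max_{2^l\le m<2^{l+1}}\Big|\sum_{j=2^l}^m\frac{\alpha_j}{P_j}\xi_{i,j}\Big| .
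$$

These variables are independent. Since $\alpha_j/P_j\le Cj^{c-1}$, Hoeffding's maximal inequality gives $P(V_{i,l}>y)\le2e^{-y^2/C}$.

Put $\theta=\beta-1/2$, so that $0<\theta<\min(1/2,c-1/2)$, and let $\Sigma_k=\sum_{i,l}2^{-\theta|l-2k|}V_{i,l}$. For $2^s\le m<2^{s+1}$,

$$
|W_i^0(m)|\le C2^{-s/2}\sum_{l\le s}2^{-(s-l)(c-1/2)}V_{i,l}\le C\,2^{-s/2+\theta|s-2k|}\,\Sigma_k\le C\Sigma_k\phi_{4^k}(m).\tag{5}
$$

The initial value contributes at most $C(m+1)^{-c}\le C\phi_{4^k}(m)$ to $|W_i(m)|$.

The sum of $\Sigma_k$ over $w$ consecutive integers has the form $\sum_{i,l}a_lV_{i,l}$, with $0\le a_l\le C$ and $\sum_la_l\le Cw$. The tail bound and Jensen's inequality give $Ee^{a_lV_{i,l}}\le e^{Ca_l}$. By independence and Markov's inequality, there is a constant $C_0$ such that this sum exceeds $C_0w$ with probability at most $e^{-w}$. Otherwise at least half of the integers have $\Sigma_k\le2C_0$. With (5), this proves (a).

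For (b), replace $\xi_{i,1},\dots,\xi_{i,r}$ by zero. The tail bound and (5) remain valid, and $E\Sigma_k\le C$. Apply Markov's inequality.

For (c), let $\sigma^2$ be the variance of $\xi_{i,1}$. By the invariance principle, $\sqrt r\,W_i^r(\lfloor rs\rfloor)$ converges weakly on $1\le s\le\Lambda$ to

$$
\sigma c\,s^{-c}\int_1^su^{c-1}\,dB_u .
$$

This is a deterministically time-changed Brownian motion multiplied by a positive continuous function. It therefore stays at distance less than $1/2$ from $-(L+1)\min(s-1,1)$ with positive probability. ∎

The product in (4) is at most $C((r+1)/(m+1))^c$, and $(m+1)^c\phi_n(m)$ is increasing in $m$. We can therefore fix a constant $K\ge K_1+1$ such that

$$
|W_i(r)|\le K_0\phi_n(r)\quad\Longrightarrow\quad|W_i(m)-W_i^r(m)|\le(K-K_1-1)\phi_n(m)\ \text{ for all }m\ge r.\tag{6}
$$

### A.3 Blocking an action

Call a step *regular* if it is not exploratory and the pair $i$ played there is optimal. At a regular step $t$ we have $U_t=Z_t(i)$.

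For a sequence indexed by time, write $\|u\|_t=(\sum_{s<t}|u_s|^p)^{1/p}$. Given $n=4^k$, put

$$
\delta=\ell n^{-1/2},\qquad\Theta=n^{1/p-1/2},\qquad u_s^\pm=\max(\pm U_s-\delta,0).
$$

The constant $\ell$ is chosen in the proof of the next lemma. Consider the condition

$$
\|u^\pm\|_t\le\lambda\,\|u^\pm\mathbf 1_{\rm regular}\|_t+\Theta\qquad\text{for both signs and all }t.\tag{$F_n$}
$$

The next lemma is a statement about a single sample path.

**Lemma A.3** *There is a constant $\ell$ for which the following holds. Suppose $(F_n)$. Let $S\le T$ be times and $\mathcal B$ a set of optimal pairs. Suppose that each $b\in\mathcal B$ has $N_S(b)\ge n$ and has a partner, meaning an optimal pair $a\notin\mathcal B$ at the same state with $N_S(a)\ge n$. Suppose also that for all $t\le T$ and all pairs $i$, with $m=N_t(i)$,*

$$
W_i(m)\le K\phi_n(m),\qquad\text{and}\qquad W_i(m)\ge-K\phi_n(m)\ \text{ unless }i\in\mathcal B\text{ and }t\ge S.\tag{7}
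$$

*Then no $b\in\mathcal B$ is greedy at a time $t\in[S,T]$ at which $W_b(N_t(b))\le-2\delta$.*

*Proof.* For now let $\ell$ be any number with $(1-\gamma)\ell\ge K$. The constants below do not depend on it. Fix a sign and a time $t$, and suppose that

$(*)$ at each regular step $s<t$, either $u_s^\pm=0$ or the pair $i$ played satisfies $\pm W_i(N_s(i))\le K\phi_n(N_s(i))$.

Put $\tilde u_s=\max(\pm I_s-\delta,0)$. If step $s$ is the $m$-th play of its pair, then $|I_s-U_{s+1}|\le C\alpha_m$. Since $\sum_m\alpha_m^p<\infty$ and $U_t$ is bounded,

$$
\|\tilde u\|_t\le\|u^\pm\|_t+C.\tag{8}
$$

At a regular step $s$ with pair $i$ and $m=N_s(i)$, equation (3) gives

$$
u_s^\pm\le\max\big(\pm W_i(m)-(1-\gamma)\delta,\,0\big)+\gamma\sum_{j\le m}\alpha_m^j\tilde u_{t_{i,j}}.
$$

Consider the regular steps with $u_s^\pm>0$. By $(*)$, the first term vanishes there if $m+1\ge n$, and it is at most $K\phi_n(m)$ otherwise. Each $(i,m)$ occurs at most once and $\beta p<1$, so these terms have $\ell^p$ norm at most $C\Theta$. For the second term, apply Lemma A.1 to each pair and add the $p$-th powers, noting that each time step belongs to exactly one pair. We obtain

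$$
\|u^\pm\mathbf 1_{\rm regular}\|_t\le C\Theta+\gamma h\|\tilde u\|_t .
$$

Together with $(F_n)$, (8) and $\lambda\gamma h<1$, this gives $\|\tilde u\|_t\le C\Theta$. By (3) and the second part of Lemma A.1, every pair with $N_t(i)\ge n$ then satisfies

$$
\pm\big(Z_t(i)-W_i(N_t(i))\big)\le\gamma\delta+C_1n^{-1/2}
$$

for a constant $C_1$. Now fix $\ell=(C_1+2K)/(1-\gamma)$. We have shown that $(*)$ implies

$$
\pm\big(Z_t(i)-W_i(N_t(i))\big)\le\delta-2Kn^{-1/2}\qquad\text{whenever }N_t(i)\ge n.\tag{9}
$$

With the plus sign, $(*)$ holds for all $t\le T$ by (7).

We next show, by induction on $t\in[S,T]$, that $Z_t(a)>-\delta$ for every partner $a$. Consider a regular step $s<t$. If $s\ge S$ and the pair played is in $\mathcal B$, then its partner $a$ gives $U_s\ge Z_s(a)>-\delta$, so $u_s^-=0$. In every other case the lower bound in (7) applies. Thus $(*)$ holds with the minus sign. By (7) and (9), $Z_t(a)\ge-\delta+Kn^{-1/2}$, which completes the induction.

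Finally, if $W_b(N_t(b))\le-2\delta$, then (9) with the plus sign gives $Z_t(b)<-\delta<Z_t(a)$ for the partner $a$ of $b$. Both pairs are optimal, so $q_t(b)<q_t(a)$. ∎

Let $D$ be the total number of steps at which $\epsilon_t>\zeta$ or the pair $(x_t,g_t(x_t))$ is not optimal.

**Lemma A.4** *For all $k$ larger than a constant, the probability that $D\le k$ and $(F_{4^k})$ fails is at most $2e^{-k}$.*

*Proof.* Fix a sign. The number $y_s=(u_s^\pm)^p$ lies in $[0,B]$ for a constant $B$. It is known before the exploration indicator $e_s$ is drawn. Since $e^z\le1+2z$ on $[0,1]$, the process

$$
\exp\Big(B^{-1}\sum_{s<t}\mathbf 1\{\epsilon_s\le\zeta\}\,y_s(e_s-2\zeta)\Big)
$$

is a supermartingale. With probability at least $1-e^{-k}$ it never exceeds $e^k$. In that case, for all $t$,

$$
(1-2\zeta)\sum_{s<t}y_s\le\sum_{s<t,\ s\text{ regular}}y_s+B(k+D).
$$

If $D\le k$ and $2kB\lambda^p\le4^{k(1-p/2)}$, taking $p$-th roots gives the inequality in $(F_{4^k})$ for this sign. ∎

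### A.4 Proof of Theorem 3.1

We prove a version that is uniform in the exploration rule.

**Lemma A.5** *There are constants $\kappa,k_*,C_2$ with the following property. Suppose that every pair is played infinitely often almost surely, and let $k_0\ge k_*$. Outside an event of probability at most $C_2/k_0$, if $D\le k_0$, then for all $t$ the second largest action count in every state is at most $y(\log y)^\kappa$, where $y=\max(E_t,4^{k_0})$.*

*Proof.* Fix two optimal pairs at the same state. Let $T_k$ be the first time at which both have been played at least $n=4^k$ times. Call $b$ the one that reached this count last and $a$ the other, so that $N_{T_k}(b)=n\le N_{T_k}(a)$. Let $T_k'\le T_{k+1}$ be the time at which the count of $b$ reaches $4n$. Define two events:

- $G_k\in\mathcal F_{T_k}$ is the event that $|W_i(m)|\le K_0\phi_n(m)$ for all $i$ and all $m\le N_{T_k}(i)$.
- $H_k\in\mathcal F_{T_{k+1}}$ is the event that (7) holds with $\mathcal B=\{b\}$, $S=T_k$ and $T=T_k'$, and that $W_b(m)\le-2\delta$ for $2n\le m\le4n$.

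Condition on $\mathcal F_{T_k}$. To each $i\ne b$ apply Lemma A.2(b) with $r=N_{T_k}(i)$. To $b$ apply Lemma A.2(c) with $r=n$, $\Lambda=4$ and $L=2\ell+K$, as (N) permits. The resulting events concern the unused parts of different stacks, so they are independent. By (6), on $G_k$ their intersection implies $H_k$. Hence there is a constant $\rho\in(0,1)$ such that, for all large $k$,

$$
P(H_k\mid\mathcal F_{T_k})\ge\rho\quad\text{on }G_k .
$$

It follows that the successive products of the factors $\mathbf 1_{H_k^c}(1-\rho)^{-\mathbf 1_{G_k}}$ form a supermartingale. Also, $G_k$ holds whenever $k$ is calm. By Lemma A.2(a), the probability that no $H_k$ occurs among $w$ consecutive large integers is at most

$$
e^{-w}+(1-\rho)^{w/2}\le2e^{-\rho w/2}.
$$

Put $w_k=\lceil(4/\rho)\log k\rceil$, which makes this bound at most $2k^{-2}$. Sum over $k\ge k_0$ and over the choices of the two pairs, and add the bounds of Lemma A.4. Outside an event of probability at most $C_2/k_0$, if $D\le k_0$, then for every $k\ge k_0$ the condition $(F_{4^k})$ holds and some $H_j$ with $k\le j<k+w_k$ occurs.

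When $H_j$ and $(F_{4^j})$ both hold, Lemma A.3 shows that the plays of $b$ made at counts $2\cdot4^j,\dots,4\cdot4^j-1$ are all exploratory. Thus $E_{T_{j+1}}\ge2\cdot4^j$.

Given $t$, let $k$ be least with $4^k\ge y$, and choose $j$ as above. Since $E_t\le y<2\cdot4^j$, we have $t<T_{j+1}$. The smaller of the two counts is therefore below

$$
4^{j+1}\le4^{k+w_k}\le4y\cdot4^{w_k}\le y(\log y)^\kappa
$$

for a suitable constant $\kappa$. A pair that is not optimal has been played at most $E_t+D\le2y$ times. These two bounds cover every possibility for the two most played actions of a state. ∎

Under the hypotheses of Theorem 3.1 we have $q_t\to q^*$ and $\epsilon_t\to0$, so $D<\infty$ almost surely. Letting $k_0\to\infty$ shows that, almost surely, the bound of Lemma A.5 holds for some $k_0$. Since $E_t\to\infty$, we have $y=E_t$ for all large $t$. This proves the theorem. ∎

### A.5 Proof of Theorem 3.2

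We first record a consequence of (I). Starting from $\{x\}$, repeatedly add each state all of whose actions lead into the current set with positive probability. This exhausts $X$, since otherwise the remaining states would be closed under some policy. So $x$ is visited during any $|X|$ consecutive steps with conditional probability bounded below, whatever actions are taken. By Azuma's inequality there is $\mu>0$ such that, under every exploration rule,

$$
P\big(\text{for some }t\ge T,\text{ some state has fewer than }\mu t\text{ visits before }t\big)\le Ce^{-T/C}.\tag{10}
$$

For a fading schedule, the conditional Borel–Cantelli lemma now shows that every pair is played infinitely often. Also $E_t\sim\sum_{s<t}\epsilon_s$ almost surely. Thus $E_t\to\infty$ and $E_t(\log E_t)^\kappa=o(t)$.

*Part (a).* By (10), the largest action count in each state is eventually at least $\mu t/|A|$. By Theorem 3.1 the second largest is $o(t)$. Counts increase one at a time, so the leader can change only through a tie. Hence it is eventually constant. Call it $\pi_\infty(x)$. It is optimal, because other pairs are played at most $E_t+D=o(t)$ times. Theorem 3.1 gives the stated bound.

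*Part (b).* Fix $\pi$ and work on the event $\pi_\infty=\pi$. Put $\Delta_t(x)=Q_t(x,\pi(x))-v_\pi(x)$. For $i=(x,\pi(x))$ and $m=N_t(i)$, equation (1) gives

$$
\Delta_t(x)=o(1)+\sum_{j\le m}\alpha_m^j\Big(\big[R_{i,j}+\gamma v_\pi(Y_{i,j})-v_\pi(x)\big]+\gamma\Delta_{t_{i,j}}(Y_{i,j})+f_j\Big).
$$

Here $f_j$ is bounded, and it vanishes unless $g_s(x_{s+1})\ne\pi(x_{s+1})$ at $s=t_{i,j}$.

The bracketed terms are i.i.d., bounded and centred. Since $\sum\alpha_m=\infty$ and $\sum\alpha_m^2<\infty$, their weighted sum tends to zero almost surely.

The action $g_s(x_{s+1})$ equals $g_s(x_s)$ if $x_{s+1}=x_s$, and equals $g_{s+1}(x_{s+1})$ otherwise. By (a) and $E_t=o(t)$, it differs from $\pi(x_{s+1})$ for only $o(t)$ of the steps $s<t$. Since $t_{i,m}=O(m)$, only $o(m)$ of $f_1,\dots,f_m$ are nonzero. By the second part of Lemma A.1, their weighted sum tends to zero.

For fixed $j$ the weight $\alpha_m^j$ tends to zero. Hence $\limsup\|\Delta_t\|_\infty\le\gamma\limsup\|\Delta_t\|_\infty$, and $\Delta_t\to0$.

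*Part (c).* Fix $\pi\in\Pi^*$, and let $\mathcal B$ be the set of optimal pairs that $\pi$ does not use. Make the following choices, in order.

1. Using (N), choose $\tau>0$ such that $P(\xi_{b,1}\le-10\tau)>0$ for all $b\in\mathcal B$, and $v^*(x)-q^*(x,a)>4\tau$ for all pairs that are not optimal.
2. Using Lemma A.2(b), choose $r_0$ such that the event $O_i^r=\{\sup_m|W_i^r(m)|\le(1-\gamma)\tau\}$ has probability at least $1/2$ for all $i$ and all $r\ge r_0$.
3. Choose $t_0$ such that a learner that always explores has, with probability at least $1/2$, both $\|Z_{t_0}\|_\infty\le\tau$ and $r_i:=N_{t_0}(i)\ge r_0$ for all $i$.
4. Choose $J$ such that $\prod_{r<l\le r+J}(1-\alpha_l)\le1/2$ for all $r\le t_0$.

For $T>t_0$, let $P^{(T)}$ be the law of the process conditioned on exploring at all steps before $t_0$ and at no step in $[t_0,T)$. The conditioning event has positive probability, so it suffices to show that $P^{(T)}(\pi_\infty=\pi)>0$ for some $T$. Note that $P^{(T)}$ is itself the law of a learner with a modified sequence $\epsilon_t$. Lemma A.5 and (10) apply to it.

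Let $\Omega$ be the event that all of the following hold:

- the conditions in item 3;
- $O_i^{r_i}$, for each $i\notin\mathcal B$;
- $\xi_{b,j}\le-10\tau$ for $r_b<j\le r_b+J$, and $O_b^{r_b+J}$, for each $b\in\mathcal B$.

By independence, $P^{(T)}(\Omega)\ge\rho_0$ for some $\rho_0>0$ that does not depend on $T$.

On $\Omega$ we have $W_i^{r_i}(m)\le(1-\gamma)\tau$ for every pair, and the matching lower bound holds outside $\mathcal B$. We claim that for all $t\ge t_0$,

$$
Z_t(i)\le2\tau\ \text{ for all }i,\qquad Z_t(i)\ge-2\tau\ \text{ for }i\notin\mathcal B.\tag{11}
$$

At any time $s$, these inequalities imply $|I_s|\le2\tau$. The quantity $Z_t(i)-W_i^{r_i}(N_t(i))$ is a convex combination of $Z_{t_0}(i)$ and numbers $\gamma I_s$ with $t_0\le s<t$. By induction its absolute value is at most $\max(\tau,2\gamma\tau)\le(1+\gamma)\tau$, and (11) follows.

By (11), only optimal pairs are greedy from $t_0$ on. So $D\le t_0$ on $\Omega$, once $T$ is large enough that $\epsilon_T\le\zeta$. Moreover, when $b\in\mathcal B$ has count $r_b+J$, we have $W_b^{r_b}\le-5\tau$ and hence $Z_t(b)\le-3\tau$, so $b$ is not greedy. At time $T$, therefore, every pair not used by $\pi$ has been played at most $t_0+J$ times.

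Choose $k_0\ge\max(k_*,t_0)$ with $C_2/k_0<\rho_0/4$. Choose $C'$ such that, for every $T$, the bound $E_t\le C'+2\sum_{s<t}\epsilon_s$ holds for all $t$ with $P^{(T)}$-probability at least $1-\rho_0/4$. This is possible because the conditioning adds at most $t_0$ exploratory steps. Finally, take $T$ so large that the bound in (10) is below $\rho_0/4$.

With $P^{(T)}$-probability at least $\rho_0/4$, the event $\Omega$ occurs and none of these three exceptional events does. Suppose this is the case, with $T$ large enough. Then for all $t\ge T$ the largest count in each state is at least $\mu t/|A|$, and by Lemma A.5 the second largest is below $\mu t/(2|A|)$. So the leader never changes after $T$. At time $T$ it is $\pi(x)$, because $t_0+J<\mu T/|A|$. Hence $\pi_\infty=\pi$. ∎

### A.6 Proof of Theorem 4.1

Take $\zeta$ from Section A.1. With constant exploration, the argument for (10) gives $\mu'\in(0,1)$ such that, almost surely, $\mu't\le N_t(i)\le t$ for all pairs and all large $t$. Hence $D<\infty$. By Lemma A.4 and the Borel–Cantelli lemma, $(F_{4^k})$ holds for all large $k$.

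Fix $\pi\in\Pi^*$ and an integer $\Lambda>2/\mu'$. Let $\mathcal B$ be the set of optimal pairs not used by $\pi$, with the pairs of $\pi$ as partners. For $n=4^k$ put $S_k=\lceil n/\mu'\rceil$, and let $\mathcal G_k$ be generated by the first $S_k$ entries of every stack.

Let $G_k'\in\mathcal G_k$ be the event that $|W_i(m)|\le K_0\phi_n(m)$ for all $i$ and all $m\le S_k$. By Lemma A.2(a), it occurs infinitely often almost surely. Let $H_k'$ be its intersection with the following events, all taken with $r=S_k$:

- the event of Lemma A.2(b), for each $i\notin\mathcal B$;
- the event of Lemma A.2(c) with $L=(2\ell+K)\sqrt{2/\mu'}$, for each $b\in\mathcal B$.

For large $k$, the probability $P(H_k'\mid\mathcal G_k)$ is bounded away from zero on $G_k'$. By Lévy's zero-one law, $P(\bigcup_{j\ge k}H_j'\mid\mathcal G_k)$ converges almost surely to the indicator that $H_j'$ occurs infinitely often. That indicator is therefore 1.

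On $H_k'$, with $k$ large, (6) shows that the hypotheses of Lemma A.3 hold with $S=S_k$ and $T=\Lambda S_k$. For $2S_k/\mu'\le t\le\Lambda S_k$, every $b\in\mathcal B$ has its count in $[2S_k,\Lambda S_k]$, where $W_b\le-2\delta$. Such a pair is not greedy. Pairs that are not optimal are also not greedy for large $t$. Thus $g_t=\pi$ throughout this interval. Since $\Lambda$ is an arbitrary large integer and $\Pi^*$ is finite, the theorem follows. ∎
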